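\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\N}{\mathbb{N}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\EE}{\mathrm{E}}
\newcommand{\lm}{\operatorname{lm}}
\newcommand{\dens}{\overline{\operatorname{dens}}}

\begin{document}
\title{Critical exponents for two-sided inference on the\\
local effective dimension at typical noise levels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The local effective dimension $d$ of a signal in Gaussian white noise of known
intensity is the size of the model that best balances approximation error and
stochastic error. Belitser showed that, at a fixed noise level, $d$ cannot be
located from both sides within any fixed margin uniformly over signals. He
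obtained two-sided control under conditions on the signal. We show that, for
margins that grow with $d$, such conditions can be dropped once a
signal-dependent set of noise levels of finite logarithmic measure is set aside,
and we find the critical rate of growth. The models are the finite downward closed
subsets of $\N^p$, with $p$ fixed; $p=1$ is the nested case. Let
$\gamma=\max\{2/3,\,1-1/(2p)\}$. For every square summable signal and all
remaining noise levels, an empirical Bayes posterior recovers the best model up
to $d^\gamma\log^{p+1}(2d)$ coordinates, with an error probability that tends to
zero as $d\to\infty$. No estimator of $d$ has this property with the margin
$d^\gamma/\log^2(2d)$. For $p=1$ the answer is exact: a nondecreasing margin
$m\ge1$ is attainable if and only if $\sum_d m(d)^{-3/2}<\infty$. We also
construct a confidence set that is valid for all signals and all noise levels and
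attains the exponent $\gamma$ in the same sense.
\end{abstract}

\section{Introduction}

Fix $p\in\N=\{1,2,\ldots\}$ and consider the observations
\begin{equation}\label{model}
X_i=\theta_i+\varepsilon\xi_i,\qquad
\xi_i\overset{\rm ind}{\sim}\mathrm{N}(0,1),\qquad i\in\N^p,
\end{equation}
with an unknown signal $\theta\in\ell_2$ and a known $\varepsilon>0$. These are the
coefficients, in a tensor product basis, of a function of $p$ variables observed
in white noise.

A \emph{model} is a nonempty finite set $S\subset\N^p$ that is downward closed:
if $i\in S$ and $i'\le i$ coordinatewise, then $i'\in S$. For $p=1$ the models
are the sets $\{1,\ldots,n\}$. For $p\ge2$ they include all rectangles, simplices
and hyperbolic crosses anchored at $(1,\ldots,1)$, and they are a standard family in
multivariate approximation \cite{CD}. For $\lambda>0$ put
\[
r_\lambda(S)=\sum_{i\notin S}\theta_i^2+\lambda|S|.
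\]
This is the quadratic risk, at noise variance $\lambda$, of keeping the
observations in $S$ and discarding the others. Let $S(\lambda)$ be the smallest
minimizer and let $d(\lambda)=|S(\lambda)|$. We fix $\tau>0$ and call
$\lambda=\tau\varepsilon^2$ the \emph{level}. Then $S_*=S(\lambda)$ is the
\emph{oracle model} and $d=d(\lambda)$ is the \emph{local effective dimension}.
For $p=1$ this is the $\tau$-dimension of Belitser \cite{Bel}.

In \cite{Bel} an empirical Bayes posterior is shown to control either the
overshoot or the undershoot of $d$, depending on its penalty constant. It is
also shown that no estimator controls both within a fixed margin, uniformly in
$\theta$. Two-sided control is obtained under a tail condition or a head
condition on the signal. For self-similar signals this gives $d$ up to a constant
factor.

The least favorable signals in \cite{Bel} are tuned to the noise level. This
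leaves open how accurately the effective dimension of a \emph{fixed but
arbitrary} signal can be learned as information accumulates. We answer this
question outside a set $E$ of levels of finite \emph{logarithmic measure}
\[
\lm(E)=\int_E\frac{d\lambda}{\lambda}.
\]
One doubling of the sample size $\varepsilon^{-2}$ has logarithmic measure
$\log2$, so such a set amounts to finitely many doublings out of infinitely many.
Up to logarithmic factors, the best attainable margin is $d^\gamma$, where
\begin{equation}\label{gamma}
\gamma=\tfrac23\quad\text{if }p=1,\qquad\qquad
\gamma=1-\tfrac1{2p}\quad\text{if }p\ge2.
\end{equation}
For $p=1$ we characterize the attainable nondecreasing margins exactly. For
$p\ge2$ the power of the logarithm remains open.

The two cases in \eqref{gamma} have different causes. For $p=1$ the obstacle is
the random fluctuation of the estimated risk. For $p\ge2$ the lower bound comes
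from a nonsmooth functional. About $d^{1-1/p}$ coordinates on the boundary of a
model can be kept or dropped one by one. Their joint contribution to the minimal
risk can be estimated only with logarithmic relative accuracy, and it affects
whether a much thicker slab underneath belongs to the oracle model.

Most work on model selection bounds the risk of the selected model, as in
\cite{BM}. Such bounds do not locate the oracle, because the risk may be nearly
flat. Rohde and D\"umbgen \cite{RD} construct honest confidence sets for the
oracle model and bound the risks of their members. In a Brownian prototype they
also bound the distance to the minimizer, under a growth condition at the minimum.
Maillard \cite{Mai} describes the cross-validation criterion near the oracle order,
assuming monotone and polynomially decaying squared coefficients. Kim and
Ramdas \cite{KR} determine the gaps needed to exclude suboptimal candidates from
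a finite list. We know of no earlier result giving the accuracy of inference on
the oracle dimension without an assumption on the shape of the risk.

Several ideas are borrowed. Discarding a set of finite logarithmic measure to
regularize a monotone function is the device of Borel and of Wiman--Valiron
theory \cite{Hay}; here $d(\lambda)$ plays the part of the central index of a
power series. The exponent $2/3$ is what cube root asymptotics \cite{KP} predicts
for a regular signal. The numbers $1-\gamma$ also appear as the exponents of the
root mean squared error in isotonic regression on a $p$-dimensional grid
\cite{HWCS}. Those rates concern bounded monotone means, whereas our normalized
means $\theta_i^2/\lambda$ need be neither monotone nor uniformly bounded. Chaining
over downward closed sets is classical \cite{Dud}. Our way of making it
insensitive to the signal resembles the lower complexity principle in optimal
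transport \cite{HSM}. The lower bound for $p\ge2$ uses the moment matching method
of \cite{LNS,CL}.

Section \ref{sec_post} constructs the posterior, and Section \ref{sec_main} states
the main results. Section \ref{sec_smooth} relates them to smoothness scales. All
proofs are in Section \ref{sec_proofs}.

\section{Construction of the posterior}\label{sec_post}

We write $\PP_\theta$ and $\EE_\theta$ for probability and expectation under
\eqref{model} with $\varepsilon^2=\lambda/\tau$. Unless stated otherwise, $c$ and
$C$ denote positive constants that depend only on $p$ and $\tau$ and may change
from line to line. An \emph{estimator} is a jointly measurable function of
$(X,\varepsilon)$ and possibly of an independent randomization. In particular, a
draw from a posterior is an estimator.

There are finitely many models of each size, so $r_\lambda$ attains its minimum.
The family of models is closed under unions and intersections, and
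\begin{equation}\label{modular}
r_\lambda(S)+r_\lambda(S')=r_\lambda(S\cup S')+r_\lambda(S\cap S').
\end{equation}
Hence the smallest minimizer exists. Moreover $S(\lambda)\subset S(\lambda')$ if
$\lambda'<\lambda$. Indeed, for $B=S(\lambda)\setminus S(\lambda')$, comparison with
the intersection and the union gives
$\lambda|B|\le\sum_{i\in B}\theta_i^2\le\lambda'|B|$, so $B$ is empty. If $\theta$
has infinitely many nonzero coordinates, then $d(\lambda)\to\infty$ as
$\lambda\to0$.

We use the prior of \cite{Bel}, with models in place of dimensions. Let
$\kappa,\varkappa>0$ and give $S$ a weight proportional to $e^{-\varkappa|S|}$.
Given $S$, let the $\theta_i$, $i\in S$, be independent
$\mathrm{N}(\mu_i,\kappa\varepsilon^2)$, and let the other coordinates vanish. The
marginal likelihood is maximized by $\mu_i=X_i$. This gives the empirical Bayes
posterior
\[
\PP(S|X)\propto\exp\Big\{\frac12\sum_{i\in S}\big(X_i^2/\varepsilon^2-A\big)\Big\},
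\qquad A=\log(\kappa+1)+2\varkappa .
\]
The one-sided theorems of \cite{Bel} require $A>1+\tau$ or $A<1+\tau$. We take the
critical value $A=1+\tau$, so that
\begin{equation}\label{post}
\PP(S|X)\propto e^{-\tau\hat r(S)/2},\qquad
\hat r(S)=\sum_{i\in S}\Big(1-\frac{X_i^2-\varepsilon^2}{\lambda}\Big).
\end{equation}
Let $\hat S$ be the posterior mode and $\hat d=|\hat S|$. For $\tau=1$, $\hat S$ is
the model selected by Mallows' $C_p$.

For a model $S$ define its distance to the oracle and its normalized excess risk,
\[
k(S)=|S\triangle S_*|,\qquad
G(S)=\frac{r_\lambda(S)-r_\lambda(S_*)}{\lambda}\ge0 .
\]
With $\eta_i=(X_i^2-\varepsilon^2-\theta_i^2)/\lambda$ we have
\begin{equation}\label{decomp}
\hat r(S)-\hat r(S_*)=G(S)-Z(S),\qquad
Z(S)=\sum_{i\in S}\eta_i-\sum_{i\in S_*}\eta_i .
\end{equation}

\begin{remark}
For fixed $\theta$ and $\lambda$, $G(S)\ge|S|-O(1)$. By Lemma \ref{lem_dev} below,
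there are $e^{o(n)}$ models of size $n$, and almost surely
$|Z(S)|\le G(S)/2+o(|S|)$. So the prior is proper, and the posterior and its mode
exist almost surely.
\end{remark}

\section{Two-sided inference at typical noise levels}\label{sec_main}

We begin with two lemmas. For $0<\delta\le1$ and $m>0$, call a level $\lambda$
\emph{$(\delta,m)$-stable} if
\[
d(\lambda e^{-\delta})-d(\lambda e^{\delta})\le m/2 .
\]

\begin{lemma}\label{lem_stable}
Let $\theta\in\ell_2$.
\begin{itemize}
\item[\rm(i)] For $T\ge1$, the levels with $d(\lambda)\le T$ that are not
$(\delta,m)$-stable have logarithmic measure at most $2\delta(2T/m+1)$.
\item[\rm(ii)] At a $(\delta,m)$-stable level, $G(S)\ge\delta k(S)/8$ whenever
$k(S)\ge m$.
\end{itemize}
\end{lemma}

For $p=1$, part (ii) says that the tail and head conditions of \cite{Bel} hold
simultaneously, with $t_0=\tau(1-\delta/8)$, $H_0=\tau(1+\delta/8)$ and
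$N_0=n_0=m$ in the notation of that paper.

The second lemma bounds the noise in \eqref{decomp}. For $u\ge1$ and $k\ge0$ let
\[
b(u,k)=\begin{cases}
u^{1/3}\,(1+ku^{-2/3})^{3/5},& p=1,\\[2pt]
(u+k)^{1-1/p}\log^p(2u+2k),& p\ge2 .
\end{cases}
\]

\begin{lemma}\label{lem_dev}
There is $C_1=C_1(p,\tau)$ such that for all $\theta\in\ell_2$, $\lambda>0$ and
$x\ge1$, with $\PP_\theta$-probability at least $1-C_1e^{-x}$,
\begin{equation}\label{dev}
|Z(S)|\le\tfrac12G(S)+C_1x\,b(d,k(S))\qquad\text{for all models }S .
\end{equation}
Moreover, at most $\exp\{C_1b(d,k)\}$ models have $k(S)=k$.
\end{lemma}

For a \emph{margin} $m:\N\to(0,\infty)$, we measure the error of the posterior and
of its mode together by
\[
e_m(\theta,\lambda)=\EE_\theta\PP\big(k(S)>m(d)\,\big|\,X\big)
+\PP_\theta\big(k(\hat S)>m(d)\big).
\]
Since $\big||S|-d\big|\le k(S)$, this controls both overshoot and undershoot of
the effective dimension.

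We say that a quantity $e(\theta,\lambda)$ \emph{vanishes at typical levels} if
there is a sequence $\rho(n)\to0$, not depending on $\theta$, such that
\begin{equation}\label{typical}
\sup_{\theta\in\ell_2}\lm\big\{\lambda>0:\ e(\theta,\lambda)>\rho(d(\lambda))\big\}<\infty .
\end{equation}
In that case, for every $\theta$ with infinitely many nonzero coordinates,
$e(\theta,\lambda)\to0$ as $\lambda\to0$ outside a set of finite logarithmic
measure.

\begin{theorem}[\bf two-sided control]\label{th_upper}
Let $p\ge1$, let $\gamma$ be given by \eqref{gamma}, and let
$m(d)=d^\gamma\log^{p+1}(2d)$. Then $e_m$ vanishes at typical levels.
\end{theorem}

The exponent cannot be lowered, even if one asks only for the dimension and
gives up the uniformity in \eqref{typical}.

\begin{theorem}[\bf lower bound]\label{th_lower}
Let $p\ge1$. For every estimator $\tilde d$ there is a fixed $\theta\in\ell_2$, with
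infinitely many nonzero coordinates, such that
\[
\lm\Big\{\lambda\in(0,1):\
\PP_\theta\Big(|\tilde d-d|>\frac{d^\gamma}{\log^2(2d)}\Big)>\frac14\Big\}=\infty .
\]
\end{theorem}

In the setting of \cite{Bel} the logarithmic gap can be closed.

\begin{theorem}[\bf exact criterion]\label{th_series}
Let $p=1$ and let $m:\N\to[1,\infty)$ be nondecreasing.
\begin{itemize}
\item[\rm(i)] If $\sum_n m(n)^{-3/2}<\infty$, then $e_m$ vanishes at typical levels.
\item[\rm(ii)] If $\sum_n m(n)^{-3/2}=\infty$, then for every $s>0$ and every
estimator $\tilde d$ there are a signal with $\theta_i^2$ nonincreasing and
$i^{2s+1}\theta_i^2\to1$, and a set $E\subset(0,1)$ with $\lm(E)=\infty$, such that
\[
\PP_\theta\big(|\tilde d-d|>m(d)\big)\to1\qquad\text{as }\lambda\to0,\ \lambda\in E .
\]
\end{itemize}
\end{theorem}

For example, a margin of order $d^{2/3}\log^q d$ is attainable exactly when
$q>2/3$. The posterior \eqref{post} does not depend on $m$, so this one procedure
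attains every nondecreasing margin that any procedure can attain.

The observer does not know whether the actual level is exceptional. It is
therefore useful to have a confidence statement that is valid at all levels.
Following \cite{RD}, we invert pairwise comparisons. For $z>0$ let
\[
\mathcal C_z=\big\{S:\ \hat r(S)-\hat r(S')\le z\,b(|S|,|S\triangle S'|)
\text{ for all models }S'\big\}.
\]
This set contains $\hat S$. The smallest and largest sizes of its members form a
confidence interval for $d$.

\begin{theorem}[\bf honest confidence set]\label{th_conf}
Let $p\ge1$, $\alpha\in(0,1)$ and $z=C_1\max\{1,\log(C_1/\alpha)\}$. Then
\[
\PP_\theta(S_*\in\mathcal C_z)\ge1-\alpha\qquad
\text{for all }\theta\in\ell_2\text{ and all }\lambda>0 .
\]
Moreover, $\PP_\theta\big(k(S)>d^\gamma\log^{p+1}(2d)\text{ for some }
S\in\mathcal C_z\big)$ vanishes at typical levels.
\end{theorem}

\section{Relation to smoothness scales}\label{sec_smooth}

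In this section $p=1$. For $s\ge0$ consider the tail class
\[
T_s=\Big\{\theta\in\ell_2:\ \sup_n n^{2s}\sum_{i>n}\theta_i^2<\infty\Big\}.
\]
Then $T_0=\ell_2$, and for $s>0$ the class $T_s$ contains the Sobolev ellipsoids and
hyperrectangles of smoothness $s$. The margin $Md^{2/3}$ just fails the criterion
of Theorem \ref{th_series}. We measure how often it is exceeded by the upper
logarithmic density
\[
\dens(E)=\limsup_{\lambda\to0}\frac{\lm(E\cap[\lambda,1])}{\log(1/\lambda)} .
\]

\begin{theorem}[\bf frequency of exceptional levels]\label{th_dens}
Let $p=1$ and $\alpha\in(0,1)$. There are $c_\alpha,C_\alpha>0$, depending only on
$\alpha$ and $\tau$, such that the following holds for $m(d)=Md^{2/3}$ with
$M\ge C_\alpha$.
\begin{itemize}
\item[\rm(i)] For all $s\ge0$ and $\theta\in T_s$,
\[
\dens\{\lambda:\ e_m(\theta,\lambda)>\alpha\}\le\frac{C_\alpha}{(2s+1)M^{3/2}} .
\]
\item[\rm(ii)] For every $s>0$ and every estimator $\tilde d$ there is a signal with
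$i^{2s+1}\theta_i^2\to1$ such that
\[
\dens\big\{\lambda:\ \PP_\theta(|\tilde d-d|>m(d))>\alpha\big\}
\ge\frac{c_\alpha}{(2s+1)M^{3/2}} .
\]
\end{itemize}
\end{theorem}

Thus for every $\theta\in\ell_2$ the error of $\hat d$ is at most of order $d^{2/3}$,
without a logarithm, outside an arbitrarily small proportion of levels. Smoothness
enters the bounds only through the factor $2s+1$.

\begin{remark}
The signals in Theorems \ref{th_series}(ii) and \ref{th_dens}(ii) are self-similar
in the sense of \cite{SVZ,Bel}. So assuming self-similarity does not enlarge the
class of attainable nondecreasing margins.
\end{remark}

\begin{remark}
In \cite{Bel} the smoothness of a self-similar signal is estimated, at a
logarithmic rate, by $\hat s=\frac12(\log\varepsilon^{-2}/\log\hat d-1)$. For an
arbitrary signal, define a local smoothness $s_\varepsilon$ by the same formula with
$d$ in place of $\hat d$. If $\varepsilon<1$, $d\ge4$ and
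$|\hat d-d|\le Md^{2/3}\le d/2$, then
\[
|\hat s-s_\varepsilon|=\frac{2s_\varepsilon+1}{2}\,\frac{|\log(d/\hat d)|}{\log\hat d}
\le\frac{2(2s_\varepsilon+1)M}{d^{1/3}\log d}.
\]
Theorem \ref{th_dens}(i) therefore identifies what $\hat s$ estimates when the
signal is not self-similar.
\end{remark}

\section{Proofs}\label{sec_proofs}

\begin{proof}[Proof of Lemma \ref{lem_stable}]
(i) Let $\lambda$ be unstable with $d(\lambda)\le T$, and let $y$ be the least
multiple of $m/2$ with $y\ge d(\lambda e^\delta)$. Then
$y<d(\lambda e^\delta)+m/2<d(\lambda e^{-\delta})$. Since $d(\cdot)$ is
nonincreasing, $\lambda_y=\inf\{\lambda':d(\lambda')\le y\}$ satisfies
$|\log(\lambda/\lambda_y)|\le\delta$. There are at most $\lceil2T/m\rceil$ possible
values of $y$, which proves (i).

(ii) Let $S_+=S(\lambda e^{-\delta})$ and $S_-=S(\lambda e^\delta)$. Then
$S_-\subset S_*\subset S_+$ and $|S_+\setminus S_-|\le m/2$. We use in turn the
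optimality of $S_*$, identity \eqref{modular}, and the optimality of $S_\pm$ at
their own levels:
\begin{align*}
\lambda G(S)&\ge r_\lambda(S)-r_\lambda(S\cap S_+)
=r_\lambda(S\cup S_+)-r_\lambda(S_+)\ge\lambda(1-e^{-\delta})|S\setminus S_+|,\\
\lambda G(S)&\ge r_\lambda(S)-r_\lambda(S\cup S_-)
=r_\lambda(S\cap S_-)-r_\lambda(S_-)\ge\lambda(e^{\delta}-1)|S_-\setminus S| .
\end{align*}
Both $1-e^{-\delta}$ and $e^\delta-1$ are at least $\delta/2$, and
$|S\setminus S_+|+|S_-\setminus S|\ge k(S)-m/2$. Averaging the two lines gives
$G(S)\ge\frac\delta4(k(S)-m/2)$, and (ii) follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem_dev}]
For a finite set $B$ put $q(B)=\sum_{i\in B}\theta_i^2/\lambda$ and
$V(B)=q(B)+|B|$. Since $G(S\cup S_*)\ge0$, we have
$q(S\setminus S_*)\le|S\setminus S_*|$. The definition of $G$ then gives
$q(S_*\setminus S)\le G(S)+|S_*\setminus S|$. Hence
\begin{equation}\label{V1}
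V(S\triangle S_*)\le G(S)+2k(S).
\end{equation}
For models $S\subset S'$ we also have
\begin{equation}\label{V2}
V(S'\setminus S)=G(S)-G(S')+2|S'\setminus S|\le G(S)+2|S'\setminus S| .
\end{equation}
The moment generating function of a noncentral chi-square variable gives, for
$|v|\le1/4$,
\begin{equation}\label{mgf}
\log\EE_\theta e^{v\tau\eta_i}
=\frac{2v^2\theta_i^2/\varepsilon^2}{1-2v}-\frac12\log(1-2v)-v
\le Cv^2V(\{i\}).
\end{equation}

\emph{The case $p=1$.} At most two models have a given $k(S)$, and $b\ge1$, so the
counting claim holds. On each side of $d$, the process $Z$ is a sum of independent
terms. Let $0<a\le1$ and $y>0$. Apply the maximal inequality to the exponential
supermartingales given by \eqref{mgf} with $v=\pm ca$, and use \eqref{V1}. With
probability at least $1-4e^{-y}$,
\begin{equation}\label{ville}
|Z(S)|\le a\big(G(S)+2k(S)\big)+Cy/a\qquad\text{for all }S .
\end{equation}
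Use this simultaneously for $a=2^{-n-1}d^{-1/3}$ and $y=x+n$, $n=0,1,\ldots$. The
total failure probability is at most $Ce^{-x}$. Given $S$, put $t=1+k(S)d^{-2/3}$
and choose $n$ with $4^n\le t<4^{n+1}$. Then
\[
|Z(S)|\le\tfrac12G(S)+Cd^{1/3}\sqrt t\,(x+\log t)
\le\tfrac12G(S)+Cx\,d^{1/3}t^{3/5}.
\]

\emph{The case $p\ge2$.} We approximate models from outside, so that \eqref{V2}
bounds the variance of each link of the chain, whatever the signal.

For $l\ge0$ let
$\Gamma_l=\{n2^a:\ 1\le n\le2^{l+1},\ a\ge0,\ n,a\text{ integers}\}$, so that
$\Gamma_l\subset\Gamma_{l+1}$. Rounding a positive integer up to $\Gamma_l$
multiplies it by at most $1+2^{-l}$. Round all coordinates of all points of $S$ up
to $\Gamma_l$, and let $S_l$ be the smallest model containing the rounded points.
Then $S\subset S_{l+1}\subset S_l$ and $(S_{l+1})_l=S_l$. The cardinality of a model
equals the volume of the union of the boxes $[0,i_1]\times\cdots\times[0,i_p]$ over
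its points. Dilating this union by $1+2^{-l}$ shows that
$|S_l|\le(1+2^{-l})^p|S|$. Therefore
\begin{equation}\label{dilate}
|S_l\setminus S|\le2^{p-l}|S| .
\end{equation}

Fix $T=2^t$ with $t\in\N$, and consider the models with $|S|\le T$. The set $S_l$ is
determined by its trace on $(\Gamma_l\cap[1,T])^p$, a grid of side
$n\le2^{l+1}(t+1)$. This grid has at most $4^{n^{p-1}}$ downward closed subsets,
because each of its $n^{p-2}$ two-dimensional slices has
$\binom{2n}{n}\le4^n$ of them. So the number of possible sets $S_l$ is at most
\begin{equation}\label{count}
\exp\{C(2^lt)^{p-1}\}.
\end{equation}
Stop the approximation at $L=\lceil t/p\rceil$ and redefine $S_{L+1}=S$. By
\eqref{dilate}, $S$ arises from $S_L$ by deleting at most
$2^{p-L}T\le2^p2^{L(p-1)}$ of at most $2^pT$ points. Hence \eqref{count} also holds
for $l=L+1$. Taking for $T$ the least power of two exceeding $d+k$ proves the
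counting claim.

The links of the chain are $B_0=S_0\triangle S_*$ and $B_l=S_{l-1}\setminus S_l$ for
$1\le l\le L+1$. Each $B_l$ is determined by $S_l$, and
\[
Z(S)=Z(S_0)-\sum_{l=1}^{L+1}\sum_{i\in B_l}\eta_i .
\]
By \eqref{mgf}, a fixed signed sum of the $\eta_i$ over a set $B$ exceeds
$C(\sqrt{V(B)y}+y)$ in absolute value with probability at most $2e^{-y}$. Apply this
to all possible links, for all $t$ and $l$, with $y=y_l=Cx(2^lt)^{p-1}$. By
\eqref{count}, if $C$ is large the total failure probability is at most
$2\sum_{t\ge1}\sum_{l\ge0}e^{-x2^lt}\le Ce^{-x}$.

Suppose that none of these bounds fails. Given $S$, let $T$ be the least power of
two exceeding $d+k(S)$. By \eqref{V1}, \eqref{V2} and \eqref{dilate},
\[
V(B_l)\le2G(S)+C2^{-l}T,\qquad 0\le l\le L+1 .
\]
Consequently
\[
|Z(S)|\le C\sum_{l=0}^{L+1}\Big(\sqrt{G(S)y_l}+\sqrt{2^{-l}Ty_l}+y_l\Big).
\]
The $y_l$ grow geometrically and $y_{L+1}\le CxT^{1-1/p}t^{p-1}$. So the first and
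third terms contribute at most $G(S)/2+CxT^{1-1/p}t^{p-1}$. The second contributes
at most
\[
C\sqrt{xT}\,t^{(p-1)/2}\sum_{l=0}^{L+1}2^{l(p-2)/2}\le CxT^{1-1/p}t^{(p+1)/2}.
\]
Since $T\le2(d+k(S))$, this proves \eqref{dev}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th_upper}]
For $j\ge0$ put $\delta_j=2^{j(\gamma-1)}$ and $m_j=m(2^j)$. Call a level with
$2^j\le d<2^{j+1}$ exceptional if it is not $(\delta_j,m_j)$-stable. By Lemma
\ref{lem_stable}(i), the exceptional levels have logarithmic measure at most
\[
\sum_{j\ge0}2\delta_j\big(2^{j+2}/m_j+1\big)
\le C\sum_{j\ge0}\big((j+1)^{-p-1}+\delta_j\big)\le C .
\]
Fix a level that is not exceptional and write $\delta=\delta_j$. We claim that
\begin{equation}\label{small}
b(u,k)\le\beta\delta k\quad\text{if }k\ge m_j,\ u\ge1,\ |u-d|\le k,
\qquad\text{where }\beta=C\log^{-2/5}(2d).
\end{equation}

Let $p=1$ and $t=kd^{-2/3}$. Then $t\ge c\log^2(2d)$ and $\delta k\ge td^{1/3}$. We
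have $b(u,k)\le u^{1/3}+k^{3/5}u^{-1/15}$. The first term is at most
$d^{1/3}(1+t)^{1/3}$. If $u\ge d/2$, the second is at most $Cd^{1/3}t^{3/5}$. If
$u<d/2$, then $d^{1/3}<2t$, and the second term is at most
$t^{3/5}d^{2/5}\le Cd^{1/3}t^{4/5}$. So $b(u,k)\le Ct^{-1/5}\delta k$, which gives
\eqref{small}.

Let $p\ge2$. Then $b(u,k)\le b(d,2k)$. For $m_j\le k\le d$,
\[
b(d,2k)/k\le Cd^{1-1/p}\log^p(2d)/m_j\le C\delta/\log(2d).
\]
For $k>d$, $b(d,2k)/k\le Ck^{-3/(4p)}\le C\delta/\log(2d)$. This proves
\eqref{small}.

We may assume that $d$ exceeds a large constant, since $\rho(d)=2$ will do for the
other values. Apply Lemma \ref{lem_dev} with $x=\beta^{-1/2}$. By \eqref{decomp},
\eqref{small} and Lemma \ref{lem_stable}(ii), with probability at least
$1-C_1e^{-x}$,
\begin{equation}\label{gap}
\hat r(S)-\hat r(S_*)\ge\big(\tfrac1{16}-C_1\beta^{1/2}\big)\delta k(S)
\ge\tfrac1{32}\delta k(S)\qquad\text{whenever }k(S)\ge m_j .
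\end{equation}
On this event $k(\hat S)<m_j\le m(d)$. By \eqref{post} and the counting claim,
\[
\PP\big(k(S)\ge m_j\,\big|\,X\big)
\le\sum_{k\ge m_j}e^{(C_1\beta-\tau/64)\delta k}
\le C\delta^{-1}e^{-c\delta m_j}\le Cd^{1/3}e^{-cd^{1/3}} .
\]
This bound and $C_1e^{-x}$ depend on $(\theta,\lambda)$ only through $d$, and both
tend to zero as $d\to\infty$.
\end{proof}

Both lower bounds use a random signal, from which we extract a fixed one as
follows. Let the index $J$ run through a sequence of finite groups, numbered by
$j$. Let $v_J>0$ be constants and let $Y_J\in[0,1]$ be random variables with
$\EE Y_J\ge c_0>0$. Fatou's lemma, applied to the bounded weighted averages, shows
that for some realization
\begin{equation}\label{fatou}
\sum_{J:\,j\le n}v_JY_J\ge\frac{c_0}2\sum_{J:\,j\le n}v_J
\qquad\text{for infinitely many }n .
\end{equation}

\begin{proof}[Proof of Theorem \ref{th_lower}]
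For $p=1$ the result follows from Theorem \ref{th_series}(ii), proved below, with
$m(d)=d^{2/3}$. Let $p\ge2$ and $m(d)=d^\gamma/\log^2(2d)$, and denote by
$E_\theta$ the set of levels in the statement.

\emph{Step 1: the signals.} Put $|i|=i_1+\cdots+i_p$,
$\Lambda_n=\{i:|i|\le n\}$ and $g(n)=n^{-p-1}$. Call $\{i:|i|=n\}$ the $n$-th
layer. For each sufficiently large $j$ let $N=2^j$ and
$\ell=\lceil\sqrt{2pN}\rceil$, so that $p\le\ell\le N/(4p)$. Then
\begin{equation}\label{growth}
g(n)>(1+p/\ell)\,g(n+\ell),\qquad N\le n\le2N .
\end{equation}
Among the layers numbered in $(N,2N]$ choose $\lfloor N/(4\ell)\rfloor$ disjoint
blocks $J=(h,h+4\ell]$. For each block put
\[
\lambda_J=g(h+\ell),\qquad W_J=[\lambda_J,(1+p/\ell)\lambda_J].
\]
By \eqref{growth}, $W_J\subset[g(h+\ell),g(h))$, so these windows are disjoint.

The layers $h+1,\ldots,h+\ell$ form the \emph{slab} of $J$, and there we set
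$\theta_i=\sqrt{\lambda_J}$. The layer $h+\ell+1$ is the \emph{test layer}, and there
we set $\theta_i=\sqrt{\lambda_J}\,U_i$, with numbers $U_i$ satisfying $U_i^2\le2$ to
be chosen. Outside all slabs and test layers we set $\theta_i=\sqrt{g(|i|)}$. All
these signals are in $\ell_2$. The test layer has $w\asymp N^{p-1}$ points.

\emph{Step 2: the oracle on a window.} Suppose that a model $S$ contains $n$ points
of the test layer of $J$. Each has a coordinate greater than $N/p\ge\ell$, and for
at least $n/p$ of them this is the same coordinate. Decreasing it by
$1,\ldots,\ell$ produces at least $n\ell/p$ distinct slab points in $S$. Hence, if
$\lambda\ge(1+p/\ell)\lambda_J$,
\begin{equation}\label{out}
\sum_{i\in S,\ h<|i|\le h+\ell+1}(\theta_i^2-\lambda)
\le n\lambda_J-\frac{n\ell}{p}\cdot\frac{p\lambda_J}{\ell}=0 .
\end{equation}
We claim that
\begin{equation}\label{sandwich}
\Lambda_h\subset S(\lambda)\subset\Lambda_{h+\ell+1},\qquad\lambda\in W_J .
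\end{equation}
For such $\lambda$, inequality \eqref{out} applies to every later block, and all
other points outside $\Lambda_{h+\ell+1}$ have $\theta_i^2<\lambda$. So intersecting
a model with $\Lambda_{h+\ell+1}$ does not increase $r_\lambda$. This proves the
second inclusion.

Next, every point of $\Lambda_h$ outside the test layers has
$\theta_i^2\ge g(h)>\lambda$. Suppose that $S$ misses a test point $i$ of an earlier
block $(h',h'+4\ell']$. Then it also misses the $\ell'$ points obtained by
increasing $i_1$ by $1,\ldots,\ell'$. These lie in $\Lambda_h$, outside the test
layers, and are distinct for distinct $i$. By \eqref{growth}, their squared
coefficients are at least
\[
g(h'+3\ell')>(1+p/\ell')\,g(h'+4\ell')>(1+p/\ell')\lambda .
\]
Their total surplus over $\lambda$ thus exceeds $\lambda$, while the deficit at $i$
is at most $\lambda$. So $r_\lambda(S\cup\Lambda_h)<r_\lambda(S)$ unless
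$\Lambda_h\subset S$. This proves \eqref{sandwich}.

Let $\Psi(\lambda)$ be the maximum of
$\sum_{i\in S\setminus\Lambda_h}(\theta_i^2-\lambda)$ over the models $S$ between
$\Lambda_h$ and $\Lambda_{h+\ell+1}$. This function is piecewise linear, and by
\eqref{sandwich}, $-\Psi'(\lambda)=d(\lambda)-|\Lambda_h|$ almost everywhere on
$W_J$. At the right end of $W_J$ it vanishes, by \eqref{out}. At the left end the
slab costs nothing, so $\Psi(\lambda_J)=\lambda_J\sum_i(U_i^2-1)_+$, the sum being
over the test layer. We obtain the identity
\begin{equation}\label{identity}
F:=\sum_i(U_i^2-1)_+
=\frac1{\lambda_J}\int_{W_J}\big(d(\lambda)-|\Lambda_h|\big)\,d\lambda .
\end{equation}
On $W_J$ we have $d\asymp N^p$, and therefore
\begin{equation}\label{sizes}
0\le d-|\Lambda_h|\le2\ell w,\qquad m(d)\le CN^{p-1/2}/j^2\le C\ell w/j^2 .
\end{equation}

\emph{Step 3: $F$ is hard to estimate.} We use the following consequence of
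Bernstein's theorem on polynomial approximation of $|y|$; see
\cite[Lemma 1]{CL}. For every even $K\ge2$ there are symmetric probability measures
$\nu_0,\nu_1$ on $[-1,1]$ with the same moments up to order $K$ and with
$\int|y|\,d\nu_1-\int|y|\,d\nu_0\ge c/K$.

Take $K=C_2j$, where $C_2=C_2(p,\tau)$ is a large even integer. Independently for
each block, toss a fair coin $\omega\in\{0,1\}$, draw independent
$y_i\sim\nu_\omega$, and put $U_i=\pm\sqrt{1+y_i}$ with independent fair signs. The
two laws of $U_i$ have the same moments up to order $K$.

Fix a block $J$ and condition on all other blocks. Suppose that we receive $2j+1$
independent copies of $X$ at level $\lambda_J$. The averages on the test layer are
sufficient for $\omega$. After scaling they have unit noise variance and means
$\sqrt{(2j+1)\tau}\,U_i$, whose squares are at most $D=2(2j+1)\tau$. Let $f_0,f_1$
be the two marginal densities of one scaled average, and let $\varphi$ be the
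standard normal density. The Cauchy--Schwarz inequality and expansion in Hermite
polynomials give
\[
\Big(\frac12\int|f_0-f_1|\Big)^2\le\frac14\int\frac{(f_0-f_1)^2}{\varphi}
\le\sum_{n>K}\frac{D^n}{n!}\le4^{-K},
\]
provided that $K\ge8eD$. For large $C_2$, the total variation distance between the
two laws of the data is thus at most $w2^{-K}\le1/4$. So every guess of $\omega$ is
wrong with probability at least $3/8$.

The two conditional means of $F=\sum_i(y_i)_+$ differ by at least $4\Delta$, where
$\Delta=c_1w/j$ and $c_1=c_1(p,\tau)>0$. The conditional variances are at most $w$,
and $w/\Delta^2\le1/8$ for large $j$. Given an estimator $\tilde F$, guess $\omega$
by the conditional mean nearest to $\tilde F$. Chebyshev's inequality then shows
that, jointly over signal and data,
\begin{equation}\label{hard}
\PP\big(|\tilde F-F|\ge\Delta\big)\ge\tfrac38-\tfrac18=\tfrac14 .
\end{equation}

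\emph{Step 4: reduction.} For each $\lambda\in W_J$, raise the $2j+1$ copies to level
$\lambda$ by adding suitable multiples of $2j+1$ independent standard Gaussian
sequences. Apply $\tilde d$ to each copy, take the median, and project it onto
$[|\Lambda_h|,|\Lambda_h|+2\ell w]$. Substituting the result for $d(\lambda)$ in
\eqref{identity} defines an estimator $\tilde F$.

If $\lambda\notin E_\theta$, Hoeffding's inequality shows that the median is within
$m(d)$ of $d$ with probability at least $1-e^{-j/4}$. By \eqref{sizes}, for every
signal of Step 1 and large $j$,
\begin{align*}
\EE_\theta|\tilde F-F|
&\le\frac p\ell\Big(\frac{C\ell w}{j^2}+2\ell we^{-j/4}\Big)
+4\ell w\lm(E_\theta\cap W_J)\\
&\le\frac\Delta{16}+4\ell w\lm(E_\theta\cap W_J).
\end{align*}
Put $v_J=c_1/(64j\ell)$. If $\lm(E_\theta\cap W_J)\le v_J$, Markov's inequality gives
$\PP_\theta(|\tilde F-F|\ge\Delta)\le1/8$. By \eqref{hard}, the indicator $Y_J$ of the
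event $\{\lm(E_\theta\cap W_J)>v_J\}$ therefore has expectation at least $1/8$.
Finally,
\[
\sum_Jv_J\ge c\sum_j\frac N\ell\cdot\frac1{j\ell}\ge c\sum_j\frac1j=\infty .
\]
The windows are disjoint, so \eqref{fatou} provides a signal with
$\lm(E_\theta)=\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th_series}]
(i) Put $m_j=m(2^j)$ and $w_j=2^jm_j^{-3/2}+m_j^{-1/2}$. Let $1\le x_j\le m_j$ and
$\delta_j=\sqrt{x_j/m_j}$. By Lemma \ref{lem_stable}(i),
\begin{equation}\label{exc1}
\lm\big\{\lambda:\ 2^j\le d<2^{j+1},\ \lambda\text{ is not }
(\delta_j,m_j)\text{-stable}\big\}\le8\sqrt{x_j}\,w_j .
\end{equation}
At the other levels with $2^j\le d<2^{j+1}$, apply \eqref{ville} with
$a=\delta_j/64$ and $y=cx_j$, where $c$ is so small that $Cy/a\le\delta_jm_j/64$. By
Lemma \ref{lem_stable}(ii), with probability at least $1-4e^{-cx_j}$, all $S$ with
$k(S)\ge m_j$ satisfy
\[
|Z(S)|\le\big(\tfrac1{64}+\tfrac14+\tfrac18\big)G(S)\le\tfrac12G(S),
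\]
and hence $\hat r(S)-\hat r(S_*)\ge\delta_jk(S)/16$. On this event $k(\hat S)<m_j$
and
\[
\PP\big(k(S)\ge m_j\,\big|\,X\big)\le2\sum_{k\ge m_j}e^{-\tau\delta_jk/32}
\le C\delta_j^{-1}e^{-cx_j/\delta_j}\le Ce^{-cx_j}.
\]
The last step uses $x_j/\delta_j\ge(x_j+1/\delta_j)/2$. So at these levels
\begin{equation}\label{err1}
e_m(\theta,\lambda)\le Ce^{-cx_j}.
\end{equation}
If $\sum_n m(n)^{-3/2}<\infty$, Cauchy condensation gives
$\sum_j2^jm_j^{-3/2}<\infty$. In particular $m_j^{-1/2}=O(2^{-j/3})$, so
$\sum_jw_j<\infty$. It remains to let $x_j\to\infty$ so slowly that
$\sum_j\sqrt{x_j}\,w_j<\infty$.

(ii) Let $g(y)=y^{-2s-1}$ and
$n_j=\big\lceil\max\{3m(2^{j+1}),\,4\cdot2^{2j/3}\}\big\rceil$. Suppose that, for $j$
in an infinite set $\mathcal J$, we are given integers $K_j\ge K_0$ such that
$\ell_j=K_jn_j$ satisfies $\ell_j\le2^j$ and $\ell_j=o(2^j)$. Here $K_0=K_0(\tau)$ is
a large constant. We choose $\mathcal J$ and the $K_j$ at the end.

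For $j\in\mathcal J$ take $\lfloor2^j/\ell_j\rfloor$ disjoint blocks
$J=(h,h+\ell_j]$ in $(2^j,2^{j+1}]$. Put $\lambda_J=g(h+\ell_j/2)$ and
$\delta=\ell_j^{-1/2}$. Independently for each block, draw $\omega$ uniformly from
$\{1,\ldots,K_j\}$. Define a positive signal by
\[
\theta_i^2=\begin{cases}
\lambda_Je^{\delta},&h<i\le h+\omega n_j,\\
\lambda_Je^{-\delta},&h+\omega n_j<i\le h+\ell_j,
\end{cases}
\]
and $\theta_i^2=g(i)$ outside the blocks.

On each half of a block, $\log g$ decreases by at least
$\ell_j2^{-j-2}\ge\delta$. So the values in the block lie in $[g(h+\ell_j),g(h)]$.
It follows that $\theta_i^2$ is nonincreasing, that $\theta_i^2/g(i)\to1$, and that
the windows $W_J=(\lambda_Je^{-\delta},\lambda_Je^\delta)$ are disjoint. For
$\lambda\in W_J$ we have $d(\lambda)=h+\omega n_j$.

Fix $\lambda\in W_J$ and condition on the other blocks. Write $\theta^\omega$ for the
$K_j$ possible signals and $\PP_\omega$ for the corresponding laws. The success
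events $B_\omega=\{|\tilde d-h-\omega n_j|\le m(h+\omega n_j)\}$ are disjoint.
Moreover
\[
\|\theta^\omega-\theta^1\|^2/\varepsilon^2
\le\tau e^\delta\ell_j(e^{\delta/2}-e^{-\delta/2})^2\le C,
\]
so $d\PP_\omega/d\PP_1$ has second moment at most $C$ under $\PP_1$. Two
applications of the Cauchy--Schwarz inequality give
\[
\frac1{K_j}\sum_\omega\PP_\omega(B_\omega)
\le\frac C{K_j}\sum_\omega\PP_1(B_\omega)^{1/2}\le CK_j^{-1/2}.
\]
Let $E_J$ be the part of $W_J$ on which
$\PP_\theta(|\tilde d-d|>m(d))\ge1-K_j^{-1/4}$, and let $Y_J=\lm(E_J)/\lm(W_J)$. By
Markov's inequality and Fubini's theorem, $\EE Y_J\ge1-CK_j^{-1/4}\ge1/2$. Apply
\eqref{fatou} with $v_J=\lm(W_J)=2\ell_j^{-1/2}$. For some signal, the set
$E=\bigcup_JE_J$ satisfies
\begin{equation}\label{lowsum}
\lm\big(E\cap[g(2^{n+1}),1]\big)
\ge c\sum_{j\in\mathcal J,\ j\le n}2^j(K_jn_j)^{-3/2}
\qquad\text{for infinitely many }n .
\end{equation}

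Now let $\sum_n m(n)^{-3/2}=\infty$. Since
$2^jn_j^{-3/2}\ge c\min\{2^jm(2^{j+1})^{-3/2},1\}$, condensation gives
$\sum_j2^jn_j^{-3/2}=\infty$. The terms with $n_j>2^{3j/4}$ have a finite sum. Let
$\mathcal J$ consist of the sufficiently large remaining indices. Let
$K_j\to\infty$, with $K_0\le K_j\le j$, so slowly that the series in \eqref{lowsum}
still diverges. Then $\lm(E)=\infty$, and the error probability tends to one
along $E$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th_conf}]
Apply Lemma \ref{lem_dev} with $x=z/C_1$. With probability at least $1-\alpha$, for
all $S'$,
\[
\hat r(S_*)-\hat r(S')=Z(S')-G(S')\le z\,b(d,k(S')),
\]
that is, $S_*\in\mathcal C_z$.

For the size of $\mathcal C_z$, take a level that is not exceptional in the proof of
Theorem \ref{th_upper}, with $d$ so large that also $z\beta<1/32$. On the event
\eqref{gap}, inequality \eqref{small} with $u=|S|$ shows that every $S$ with
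$k(S)\ge m_j$ satisfies
\[
\hat r(S)-\hat r(S_*)\ge\delta k(S)/32>z\,b(|S|,k(S)).
\]
So no such $S$ belongs to $\mathcal C_z$. The event \eqref{gap} fails with
probability at most $C_1\exp(-\beta^{-1/2})$, which tends to zero as $d\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th_dens}]
(i) In \eqref{exc1} and \eqref{err1} take $x_j=x$, a constant $x\ge1$ with
$Ce^{-cx}\le\alpha$. This is allowed if $M\ge x$. Here
$w_j\le M^{-3/2}+2^{-j/3}$.

Let $\theta\in T_s$. Comparing the oracle with the model of size
$\lceil\lambda^{-1/(2s+1)}\rceil$ gives $d(\lambda)=O(\lambda^{-1/(2s+1)})$ as
$\lambda\to0$. So the levels in $[\lambda,1]$ involve at most
\[
\frac{\log(1/\lambda)}{(2s+1)\log2}+O(1)
\]
values of $j$. Summing \eqref{exc1} over these values proves (i).

(ii) In the construction leading to \eqref{lowsum}, let $\mathcal J$ consist of all
large $j$. Take $K_j=K$, a constant with $K\ge K_0$ and $1-K^{-1/4}>\alpha$. For
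$M\ge1$ we have $n_j\le CM2^{2j/3}$, so each term of the sum in \eqref{lowsum} is at
least $c(KM)^{-3/2}$. Dividing by
$\log(1/g(2^{n+1}))=(2s+1)(n+1)\log2$ and letting $n\to\infty$ along the sequence in
\eqref{lowsum} proves (ii).
\end{proof}

\end{document}
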